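\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\xrightarrow{\PP}}
\newcommand{\tod}{\xrightarrow{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Elementary asymptotics for tests of sufficient follow-up\\
in cure models with categorical covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The plateau of a Kaplan--Meier curve estimates the cure fraction only when the study is long enough. Yuen, Musta and Van Keilegom proposed two tests of `practically' sufficient follow-up for data with categorical covariates. They bounded the limiting rejection probabilities under the null hypothesis by the nominal level, using a central limit theorem for a smoothed Grenander estimator. We give short, self-contained proofs of both results. As in their work, the survival density is smooth and decreasing in the tail, events can occur after the study ends, and the censoring distribution has an atom at that time. The level bound also requires a vanishing tail tolerance and, for the second test, a consistent bootstrap and pilot estimator. We show that the null hypothesis keeps the population version of the test statistic away from zero. Consistency of the statistic is then enough, and for each fixed null distribution both rejection probabilities tend to zero. For the central limit theorem, an exponential bound and a tangent line reduce the estimator to a sum of independent bounded variables. No strong approximation or functional limit theorem is used.
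\end{abstract}

\section{Introduction}\label{sec:intro}
In many survival studies, part of the population is cured and will never have the event under study. Censoring hides who these subjects are, so the cure fraction can be read off the data only if follow-up covers the event times of the uncured. This requirement was formalized, and first tested, by \citet{MZ1992,MZ1994}; later developments are surveyed by \citet{MRSZ2024}. \citet{YM2024} weakened it by asking only that less than a small fraction $\epsilon$ of the uncured have their event after the study ends. Their test compares a shape-constrained estimate of the density at the end of the study with a threshold.

\citet{YMK2025}, henceforth YMK, carried this approach over to categorical covariates. Their first method is an intersection-union test \citep{B1982}. Their second method uses the bootstrap to select one category and tests that category alone. Their Theorem~1 gives the limit distribution of the smoothed Grenander estimator at the end of the study. From it they derive their Theorem~2, which states that both methods have asymptotic level $\alpha$.

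The existing proofs rest on a good deal of theory. Without covariates, the limit distribution is due to \citet{LM2017} at interior points and to \citet{YM2024} at the boundary. This line of work uses the strong approximation of \citet{MR1988} together with a general theorem of \citet{DL2014} on the distance between a process and its least concave majorant. To allow for covariates, YMK add an almost sure representation of the conditional Kaplan--Meier estimator, a further Gaussian coupling, and a functional limit theorem under a bracketing condition.

Here we reprove both theorems from the Dvoretzky--Kiefer--Wolfowitz inequality and Lindeberg's theorem. Three observations account for the simplification.
\begin{enumerate}[label=(\alph*)]
\item The level theorem needs no limit distribution. In deriving the threshold, the earlier papers discard a factor $1-\epsilon$. Keeping it leaves a positive margin under the null hypothesis, so consistency of the statistic forces the rejection probability to zero. Ties between categories then need no separate treatment.
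\item The jumps of the Kaplan--Meier estimator agree with those of an i.i.d.\ average up to a relative error of order $n^{-1/2}$. A bound on the increments of this average shows that a line with the true slope, passing just above the Kaplan--Meier curve at one point, stays above it throughout the tail region. This controls the concave majorant.
\item Random subsample sizes cost nothing, because conditional convergence in distribution implies unconditional convergence by bounded convergence.
\end{enumerate}

Several ingredients are borrowed. Inequality~\eqref{eq:tail} below is the starting point of \citet{YM2024}. Replacing Kaplan--Meier jumps by deterministic weights is an old device in kernel estimation \citep[see][]{M1986}, and \citet{LM2017} use it for the Nelson--Aalen estimator. We also follow that paper in splitting the estimator into bias, noise and majorant terms, and in proving consistency by integration by parts. The rate in Lemma~\ref{lem:kw} is known: it goes back to \citet{KW1976}, and for censored data it is Lemma~4.3 of \citet{LM2017}. Earlier proofs pass through a piecewise linear interpolant \citep{KW1976,BW2007} or localize the majorant \citep{DL2014}, and our argument avoids both steps. Supporting lines are used in a similar spirit in work on the differentiability of the concave majorant \citep{BM2015,BF2017}.

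Sections~\ref{sec:model} and~\ref{sec:tests} recall the model and the tests, and the latter derives the margin in (a). Section~\ref{sec:asym} states the two theorems and Section~\ref{sec:disc} comments on their meaning. The remaining proofs make up Appendix~\ref{sec:app}.

\section{Model description}\label{sec:model}
Each subject has a covariate $X$ with values in a set $\X$ and an event time $T\in[0,\infty]$, where $T=\infty$ stands for cure. Write $p(x)=\PP(T<\infty\mid X=x)$ and $F_u(t|x)=\PP(T\le t\mid X=x,T<\infty)$. The conditional distribution function of $T$, and its density where it exists, are
\[
F(t|x)=p(x)F_u(t|x),\qquad f(t|x)=p(x)f_u(t|x).
\]
Given $X=x$, the censoring time $C\ge0$ is independent of $T$ and has distribution function $G(\cdot|x)$, with right end point $\tau_G(x)$. The data are $n$ independent copies of $(X,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\ind{T\le C}$. Their distribution does not depend on $n$.

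Put $\mathbf{X}_1^n=(X_1,\dots,X_n)$. For the subsample with covariate value $x$, let $n_x$ be its size, $Y_{x(n_x)}$ its largest observed time, and $\hat F_n(\cdot|x)$ its Kaplan--Meier estimator (KME) of $F(\cdot|x)$ \citep{KM1958}.

\section{Testing procedures}\label{sec:tests}
Fix $\epsilon\in(0,1)$ and let $q_{1-\epsilon}(x)=\inf\{t:F_u(t|x)\ge1-\epsilon\}$. The null hypothesis of insufficient follow-up is
\[
H_0:\quad q_{1-\epsilon}(z)\ge\tau_G(z)\quad\text{for some }z\in\X .
\]
The density $f_u(\cdot|x)$ is taken to be non-increasing from some point $a_x\in[0,\tau_G(x))$ onwards. The tests depend on a non-random horizon $\tau_n$ with tail tolerance $\eta_n\in[0,\epsilon)$, which means that
\begin{equation}\label{eq:horizon}
F_u(\tau_n|x)\ge1-\eta_n\qquad\text{for all }x\in\X .
\end{equation}
YMK denote the horizon by $\tau$. We allow it to be constant or to vary with $n$.

Let $\hat F_n^G(\cdot|x)$ be the least concave majorant of the KME on $[a_x,Y_{x(n_x)}]$. Only one value of the smoothed Grenander estimator enters the tests. For a bandwidth $b<Y_{x(n_x)}-a_x$, it is
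\begin{equation}\label{eq:sg}
\hat f_{nb}(Y_{x(n_x)}|x)=\frac1b\int_{Y_{x(n_x)}-b}^{Y_{x(n_x)}}
k_B\Big(\frac{Y_{x(n_x)}-u}{b}\Big)\dd\hat F_n^G(u|x).
\end{equation}
The boundary kernel is $k_B(v)=\phi(0)k(v)-\psi(0)vk(v)$, where $k$ is a symmetric kernel on $[-1,1]$ and the constants $\phi(0)$ and $\psi(0)$ are chosen so that
\begin{equation}\label{eq:moments}
\int_0^1k_B(v)\dd v=1,\qquad\int_0^1vk_B(v)\dd v=0 .
\end{equation}
An empty subsample or too large a bandwidth will have vanishing probability, and any convention may be used in those cases.

With $b_x=c_xn_x^{-\kappa}$, the statistic for category $x$ and its population version are
\[
\hat T_n(x)=\hat f_{nb_x}(Y_{x(n_x)}|x)-\frac{\epsilon\hat F_n(Y_{x(n_x)}|x)}{\tau_n-Y_{x(n_x)}},
\qquad
T_n(x)=f(\tau_G(x)|x)-\frac{\epsilon F(\tau_G(x)|x)}{\tau_n-\tau_G(x)} .
\]
Set $r_n=n^{(1-\kappa)/2}$ and $\rho_x=\PP(X=x)$. For $\alpha\in(0,1)$, let $\xi_{x,\alpha}$ be the $\alpha$-quantile of $N(0,\rho_x^{-(1-\kappa)}\sigma_x^2)$, where
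\[
\sigma_x^2=\frac{f(\tau_G(x)|x)}{c_x\{1-G(\tau_G(x){-}|x)\}}\int_0^1k_B^2(v)\dd v .
\]

\paragraph{First method.}
Reject $H_0$ when $\hat T_n(x)<r_n^{-1}\xi_{x,\alpha}$ for every $x\in\X$.

\paragraph{Second method.}
Bootstrap samples are drawn from a pilot estimator, namely the smoothed Grenander estimator with another bandwidth $b_0^x$. The details of the resampling play no role below. Let $\tilde T_n(x)$ be $\hat T_n(x)$ computed with $b_0^x$ in place of $b_x$, and let $\hat T_n^\star(x)$ be the bootstrap version of $\hat T_n(x)$. Fix $\gamma\in(0,1)$ and let $Q^\star_{1-\gamma,n}(x)$ be the $(1-\gamma)$-quantile of $\hat T_n^\star(x)$ under the bootstrap law $\PP_n^\star$. Choose any $\hat x_{*,n}$ that maximizes $Q^\star_{1-\gamma,n}$, and reject $H_0$ when $\hat T_n(\hat x_{*,n})<r_n^{-1}\xi_{\hat x_{*,n},\alpha}$.

\subsection*{Main idea of the proof}
Assume that $F_u(\cdot|x)$ has no atoms, and put $s_x=1-F_u(\tau_G(x)|x)$. If $\eta_n<s_x$, then \eqref{eq:horizon} gives $\tau_n>\tau_G(x)$, and monotonicity of the density gives
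\begin{equation}\label{eq:tail}
0<s_x-\eta_n\le\int_{\tau_G(x)}^{\tau_n}f_u(t|x)\dd t
\le f_u(\tau_G(x)|x)\,\{\tau_n-\tau_G(x)\}.
\end{equation}
Let $z$ be as in $H_0$. Then $F_u(t|z)<1-\epsilon$ for $t<\tau_G(z)$, so $s_z\ge\epsilon$ by continuity. We use this fact twice: in \eqref{eq:tail}, and in the bound
\[
F(\tau_G(z)|z)=(1-s_z)p(z)\le(1-\epsilon)p(z).
\]
The result is
\begin{equation}\label{eq:margin}
T_n(z)\ \ge\ f(\tau_G(z)|z)\Big\{1-\frac{\epsilon(1-\epsilon)}{\epsilon-\eta_n}\Big\}
\ =\ f(\tau_G(z)|z)\,\frac{\epsilon^2-\eta_n}{\epsilon-\eta_n}.
\end{equation}
If $p(z)>0$ and $\eta_n\to0$, the right-hand side converges to $\epsilon f(\tau_G(z)|z)$, which is positive by \eqref{eq:tail}. The critical values, on the other hand, converge to zero. YMK use the weaker bound $F(\tau_G(z)|z)\le p(z)$. It yields only $T_n(z)\ge-O(\eta_n)$, which is why their proof needs the fluctuations of $\hat T_n(z)$.

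\section{Asymptotic properties}\label{sec:asym}
We impose the following conditions for every $x\in\X$.
\begin{enumerate}[label=(A\arabic*)]
\item $k_B$ is continuously differentiable on $[0,1]$ and satisfies \eqref{eq:moments}.
\item $\X$ is finite and $\rho_x>0$.
\item $F_u(\cdot|x)$ has no atoms, and on $[a_x,\infty)$ it has a non-increasing density $f_u(\cdot|x)$. The restriction of this density to $[a_x,\tau_G(x)]$ has two continuous derivatives, the first of which is strictly negative.
\item $G(\tau_G(x){-}|x)<1$.
\item $p(x)>0$ and $F_u(\tau_G(x)|x)<1$.
\end{enumerate}
These conditions follow from Assumptions (A1)--(A5) of YMK. We have dropped their requirements on the smoothness of $G$ and on the derivatives of $f_u$ beyond $\tau_G(x)$. The first result has the same conclusions as their Theorem~1.

\begin{theorem}\label{thm:clt}
Assume (A1)--(A5). Let $x\in\X$, let $b_x=c_xn_x^{-\kappa}$ with $c_x\in(0,\infty)$, and put
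\[
W_n=n^{(1-\kappa)/2}\big\{\hat f_{nb_x}(Y_{x(n_x)}|x)-f(\tau_G(x)|x)\big\},\qquad
\mu_x=\frac{c_x^2}{2}f''(\tau_G(x)|x)\int_0^1v^2k_B(v)\dd v .
\]
\begin{enumerate}[label=(\roman*)]
\item For $\kappa=1/5$, the conditional law of $W_n$ given $\mathbf X_1^n$ converges weakly, almost surely, to $N(\rho_x^{-2/5}\mu_x,\rho_x^{-4/5}\sigma_x^2)$.
\item For $\kappa=1/5$, $W_n\tod N(\rho_x^{-2/5}\mu_x,\rho_x^{-4/5}\sigma_x^2)$.
\item For $1/5<\kappa<1/3$, $W_n\tod N(0,\rho_x^{-(1-\kappa)}\sigma_x^2)$.
\end{enumerate}
\end{theorem}

For the second method, two consistency properties are used. With $\Phi$ the standard normal distribution function, they read, for every $x\in\X$,
\begin{gather}
\sup_{t\in\mathbb R}\Big|\PP_n^\star\big(r_n\{\hat T_n^\star(x)-\tilde T_n(x)\}\le t\big)
-\Phi\big(\rho_x^{(1-\kappa)/2}t/\sigma_x\big)\Big|\toP0,\label{eq:boot}\\
\hat f_{nb_0^x}(Y_{x(n_x)}|x)\toP f(\tau_G(x)|x).\label{eq:pilot}
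\end{gather}
Condition \eqref{eq:boot} is the bootstrap hypothesis in Theorem~2 of YMK. Their statement leaves $b_0^x$ unspecified, while their proof takes \eqref{eq:pilot} as given, in the form of consistency of $\tilde T_n(x)$. We list it explicitly. Lemma~\ref{lem:cons} proves it for all pilot bandwidths, random or not, with $b_0^x\to0$ and $\sqrt n\,b_0^x\to\infty$ in probability. This covers their choice $b_0^x=Y_{x(n_x)}\min(n_x^{-1/9},1/2)$.

\begin{theorem}\label{thm:level}
Assume (A1)--(A5) and $H_0$. Let $b_x=c_xn_x^{-\kappa}$ with $c_x\in(0,\infty)$ and $0<\kappa<1/2$, and let \eqref{eq:horizon} hold with $\eta_n\to0$.
\begin{enumerate}[label=(\roman*)]
\item The first method satisfies
\[
\lim_{n\to\infty}\PP\big(\hat T_n(x)<r_n^{-1}\xi_{x,\alpha}\text{ for all }x\in\X\big)=0 .
\]
\item If \eqref{eq:boot} and \eqref{eq:pilot} hold, the second method satisfies
\[
\lim_{n\to\infty}\PP\big(\hat T_n(\hat x_{*,n})<r_n^{-1}\xi_{\hat x_{*,n},\alpha}\big)=0 .
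\]
\end{enumerate}
In particular, both limits are at most $\alpha$.
\end{theorem}

YMK obtain the bound $\alpha$ for $1/5<\kappa<1/3$ and $r_n\eta_n\to0$. Their proof of (ii) also needs $\hat x_{*,n}$ to settle on a single category, and for that reason it sets aside equally likely categories with identical distributions. Theorem~\ref{thm:level} includes that case. Its proof uses only \eqref{eq:tail}, \eqref{eq:margin} and Lemmas~\ref{lem:km} and~\ref{lem:cons}, and can be read independently of Theorem~\ref{thm:clt}.

\section{Discussion}\label{sec:disc}
Like the result of YMK, Theorem~\ref{thm:level} concerns a fixed distribution and a fixed $\epsilon$, and it assumes rather than proves \eqref{eq:boot}. The margin $\epsilon f(\tau_G(z)|z)$ can be small compared with the sampling error at realistic sample sizes. A zero limit is therefore compatible with the rejection rates above $\alpha$ seen in some of their simulations.

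The margin also has a consequence for power. For a constant horizon that exceeds every $\tau_G(x)$, the proof of Theorem~\ref{thm:level} applies whenever $T_n(z)>0$ for some $z$, whether or not $H_0$ holds. As an example, take $\epsilon=0.01$, a standard exponential $F_u(\cdot|x)$, $\tau_n=q_{0.9999}(x)$ and a censoring atom at $\tau_G(x)=q_{0.995}(x)$ for all $x$. This is one of the alternatives in Setting~4 of YMK. Here
\[
T_n(x)=p(x)\Big(0.005-\frac{0.00995}{\log50}\Big)>0 .
\]
Thus the power of the first method tends to zero, and so does that of the second under \eqref{eq:boot} and \eqref{eq:pilot}. Detecting such alternatives in large samples would require a different threshold.

\appendix
\section{Technical lemmas and proofs}\label{sec:app}
Given $\mathbf X_1^n$, the subsample with covariate $x$ consists of $n_x$ independent draws from the law of $(Y,\Delta)$ given $X=x$. Most of the work therefore concerns a sample $(Y_i,\Delta_i)_{i\le m}$ of non-random size $m\to\infty$ from this law. For such a sample we drop $x$ and the sample size from the notation. We write $\|\cdot\|$ and $\|\cdot\|_a$ for the supremum norms on $[0,\tau_G]$ and $[a,\tau_G]$. The letter $K$ denotes a finite constant, depending only on the distribution and the kernel, whose value may change.

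Put $S=1-F$, $R(t)=\PP(Y\ge t)$ and $H_1(t)=\PP(Y\le t,\Delta=1)$, so that
\[
R(t)=S(t)\{1-G(t-)\},\qquad \mathrm dH_1(t)=\{1-G(t-)\}\dd F(t).
\]
Let $\hat R$ and $\hat H_1$ be the empirical versions of $R$ and $H_1$, and let $\hat S=1-\hat F$. By (A4) and (A5),
\[
\delta:=R(\tau_G)=\PP(Y=\tau_G)>0,
\]
and $1-G(t-)\ge R(t)\ge\delta$ on $[0,\tau_G]$. The event $\mathcal E=\{\max_iY_i=\tau_G\}$ has probability $1-(1-\delta)^m\to1$.

From now on, $\hat F^G$ is the least concave majorant of $\hat F$ on $[a,\tau_G]$. On $\mathcal E$, and for $b<\tau_G-a$, the estimator \eqref{eq:sg} equals $L_b\hat F^G$, where
\[
L_bA=\frac1b\int_{(\tau_G-b,\tau_G]}k_B\Big(\frac{\tau_G-u}{b}\Big)\dd A(u)
\]
for right-continuous $A$ of bounded variation. Integration by parts gives
\begin{equation}\label{eq:ibp}
|L_bA|\le\frac{\|A\|_a}{b}\Big\{|k_B(0)|+|k_B(1)|+\int_0^1|k_B'(v)|\dd v\Big\}=\frac{K\|A\|_a}{b}.
\end{equation}
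Taylor's formula and \eqref{eq:moments} give, as $b\to0$,
\begin{equation}\label{eq:bias}
L_bF=\int_0^1k_B(v)f(\tau_G-bv)\dd v
=f(\tau_G)+\frac{b^2}{2}f''(\tau_G)\int_0^1v^2k_B(v)\dd v+o(b^2).
\end{equation}
Finally, we compare the KME with the i.i.d.\ average
\[
\bar F(t)=\frac1m\sum_{i=1}^m\frac{\Delta_i\ind{Y_i\le t}}{1-G(Y_i-)},
\]
whose expectation is $F(t)$ for $t\le\tau_G$. The first assertion of the next lemma is classical \citep{BC1974}. We include the proof because the interval here reaches the end of the support of $Y$.

\begin{lemma}\label{lem:km}
Under (A3)--(A5), $\|\hat F-F\|=O_P(m^{-1/2})$. Moreover, $\mathrm d\hat F=(1+\theta)\dd\bar F$ on $[0,\tau_G]$ for a random function $\theta$ with $\|\theta\|=O_P(m^{-1/2})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:km}]
By \citet{DKW1956}, the empirical distribution function of $m$ i.i.d.\ real variables deviates from the true one by more than $u$, in supremum norm, with probability at most $Ke^{-2mu^2}$. Applied to $-Y$ and to $\Delta Y+(1-\Delta)(\tau_G+1)$, this shows that $\|\hat R-R\|$ and $\|\hat H_1-H_1\|$ are $O_P(m^{-1/2})$. We may therefore work on the event that $\hat R\ge\delta/2$ on $[0,\tau_G]$.

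The uncensored times are almost surely distinct. Hence, uniformly in $t\le\tau_G$,
\[
-\log\hat S(t)=-\sum_{i:\,Y_i\le t}\Delta_i\log\Big(1-\frac1{m\hat R(Y_i)}\Big)
=\int_0^t\frac{\mathrm d\hat H_1}{\hat R}+O(m^{-1}),
\]
while $-\log S(t)=\int_0^t\mathrm dF/S=\int_0^t\mathrm dH_1/R$. The difference of the two integrals satisfies
\[
\bigg|\int_0^t\Big(\frac1{\hat R}-\frac1R\Big)\dd\hat H_1+\int_0^t\frac{\mathrm d(\hat H_1-H_1)}{R}\bigg|
\le\frac{2}{\delta^2}\|\hat R-R\|+\frac2\delta\|\hat H_1-H_1\| ,
\]
where we integrated the second term by parts, using that $1/R$ is monotone and at most $1/\delta$. Since $|\hat S-S|\le|\log\hat S-\log S|$, the first assertion follows.

For the second, note that $\mathrm d\hat F(t)=\hat S(t-)\dd\hat H_1(t)/\hat R(t)$ and $\mathrm d\bar F(t)=S(t)\dd\hat H_1(t)/R(t)$. We can thus take
\[
1+\theta(t)=\frac{\hat S(t-)}{S(t)}\cdot\frac{R(t)}{\hat R(t)} .
\]
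Both factors are $1+O_P(m^{-1/2})$ uniformly, because $S$ is continuous and $S\ge R\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\textbf{Part 1: non-random sample size.}
Let $b=cm^{-\kappa}$ with $1/5\le\kappa<1/3$, so that $r_m=m^{(1-\kappa)/2}=\sqrt{mb/c}$. On $\mathcal E$, the estimation error is
\begin{align*}
L_b\hat F^G-f(\tau_G)
&=\{L_bF-f(\tau_G)\}+L_b(\bar F-F)+L_b(\hat F-\bar F)+L_b(\hat F^G-\hat F)\\
&=(I)+(II)+(III)+(IV).
\end{align*}

By \eqref{eq:bias}, $r_m(I)$ tends to $\mu$ if $\kappa=1/5$ and to $0$ if $\kappa>1/5$.

Next, $r_m(II)=(cmb)^{-1/2}\sum_{i=1}^m(Z_i-\EE Z_i)$, where
\[
Z_i=\frac{\Delta_i\ind{Y_i>\tau_G-b}}{1-G(Y_i-)}\,k_B\Big(\frac{\tau_G-Y_i}{b}\Big).
\]
These variables are i.i.d., with $|Z_i|\le K$, $\EE Z_i=bL_bF=O(b)$ and
\[
\frac{\EE Z_i^2}{cb}=\frac1c\int_0^1\frac{k_B^2(v)f(\tau_G-bv)}{1-G((\tau_G-bv)-)}\dd v\to\sigma^2 .
\]
So the variance of $r_m(II)$ tends to $\sigma^2$, and its summands are bounded by $K(cmb)^{-1/2}\to0$. Lindeberg's theorem gives $r_m(II)\tod N(0,\sigma^2)$.

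By Lemma~\ref{lem:km},
\[
|(III)|\le K\|\theta\|\,\frac{\bar F(\tau_G)-\bar F(\tau_G-b)}{b}.
\]
The fraction is non-negative with expectation at most $f(a)$. Hence $r_m(III)=O_P(m^{-\kappa/2})$.

Lemma~\ref{lem:kw} below states that $\|\hat F^G-\hat F\|_a=O_P((\log m/m)^{2/3})$. With \eqref{eq:ibp}, this gives
\[
r_m(IV)=O_P\big(m^{(3\kappa-1)/6}(\log m)^{2/3}\big)=o_P(1).
\]

Let $\Psi_m$ be the distribution function of $r_m$ times the estimation error. Since $\PP(\mathcal E)\to1$, we have shown that $\Psi_m$ converges to the distribution function $\Psi$ of $N(\mu\ind{\kappa=1/5},\sigma^2)$. We have $\sigma>0$, because (A3) and (A5) force $f(\tau_G)>0$. Thus $\Psi$ is continuous and the convergence is uniform.

\medskip\noindent\textbf{Part 2: random sample size.}
Almost surely $n_x/n\to\rho_x>0$, and on that event, for every $t$,
\[
\PP(W_n\le t\mid\mathbf X_1^n)=\Psi_{n_x}\big((n_x/n)^{(1-\kappa)/2}\,t\big)\to\Psi\big(\rho_x^{(1-\kappa)/2}\,t\big).
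\]
For $\kappa=1/5$ this is (i). Taking expectations and using bounded convergence gives (ii) and (iii).
\end{proof}

\begin{lemma}\label{lem:cons}
Assume (A1)--(A5). Let $b>0$ be a possibly random bandwidth with $b\toP0$ and $\sqrt n\,b\toP\infty$. Then, for each $x\in\X$, we have $\PP(Y_{x(n_x)}=\tau_G(x))\to1$,
\[
\hat F_n(Y_{x(n_x)}|x)\toP F(\tau_G(x)|x)
\qquad\text{and}\qquad
\hat f_{nb}(Y_{x(n_x)}|x)\toP f(\tau_G(x)|x).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Take $m=n_x$. By conditioning on $\mathbf X_1^n$ and using $n_x/n\to\rho_x$, we get $\PP(\mathcal E)\to1$ and, from Lemma~\ref{lem:km}, $D:=\|\hat F-F\|=O_P(n^{-1/2})$. This proves the first two claims. On $[a,\tau_G]$, the function $F+D$ is a concave majorant of $\hat F$, so
\[
F-D\le\hat F\le\hat F^G\le F+D ;
\]
this is the lemma of \citet{M1970}. On $\mathcal E\cap\{b<\tau_G-a\}$, \eqref{eq:ibp} and \eqref{eq:bias} now give
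$|L_b\hat F^G-f(\tau_G)|\le KD/b+Kb^2$, which tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
By (A5) and $\eta_n\to0$, inequality \eqref{eq:tail} holds for all $x$ once $n$ is large. It shows that $\tau_n-\tau_G(x)$ stays bounded away from zero. Since $0<\kappa<1/2$, Lemma~\ref{lem:cons} applies to $b_x$, and we obtain
\[
e_n:=\max_{x\in\X}\big\{|\hat T_n(x)-T_n(x)|+r_n^{-1}|\xi_{x,\alpha}|\big\}\toP0 .
\]
For any $x$, the inequality $\hat T_n(x)<r_n^{-1}\xi_{x,\alpha}$ implies $T_n(x)<e_n$. Let $z$ be as in $H_0$, so that $\liminf_nT_n(z)>0$ by \eqref{eq:margin}.

For (i), rejection implies $T_n(z)<e_n$. The probability of this event tends to zero.

For (ii), choose $M$ such that the normal distribution function in \eqref{eq:boot} is below $1-\gamma$ at $-M$ and above $1-\gamma$ at $M$, for every $x$. With probability tending to one, the bootstrap distribution functions have the same property, and then $|Q^\star_{1-\gamma,n}(x)-\tilde T_n(x)|\le M/r_n$. Also $\tilde T_n(x)-\hat T_n(x)\toP0$, by \eqref{eq:pilot} and Lemma~\ref{lem:cons}. Consequently
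\[
e_n':=\max_{x\in\X}|Q^\star_{1-\gamma,n}(x)-T_n(x)|\toP0 .
\]
As $\hat x_{*,n}$ maximizes $Q^\star_{1-\gamma,n}$, rejection implies
\[
T_n(z)\le Q^\star_{1-\gamma,n}(\hat x_{*,n})+e_n'\le T_n(\hat x_{*,n})+2e_n'<e_n+2e_n' .
\]
The probability of this event tends to zero as well.
\end{proof}

It remains to prove the bound used for term $(IV)$ in Theorem~\ref{thm:clt}.

\begin{lemma}\label{lem:kw}
Under (A3)--(A5), $\|\hat F^G-\hat F\|_a=O_P(\lambda^2)$, where $\lambda=(\log m/m)^{1/3}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:kw}]
For an interval $I=(s,t]\subset[a,\tau_G]$, write $|I|=t-s$ and $A(I)=A(t)-A(s)$.

\medskip\noindent\textbf{Part 1: increments.}
We show that, with probability tending to one,
\begin{equation}\label{eq:incr}
|\hat F(I)-F(I)|\le K\lambda(|I|+\lambda)\qquad\text{for all such }I .
\end{equation}
For a fixed $I$, $\bar F(I)$ is the average of $m$ independent copies of $V=\Delta\ind{Y\in I}/\{1-G(Y-)\}$. We have $0\le V\le1/\delta$, $\EE V=F(I)$ and $\EE V^2\le f(a)|I|/\delta$. Let $m$ be so large that $\lambda\le\delta$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get $\EE e^{\pm\lambda V}\le\exp(\pm\lambda\EE V+\lambda^2\EE V^2)$. Markov's inequality then gives
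\[
\PP\big(|\bar F(I)-F(I)|>\lambda\EE V^2+3\lambda^2\big)\le2e^{-3m\lambda^3}=2m^{-3}.
\]

Divide $[a,\tau_G]$ into $m$ equal cells. At most $m^2$ intervals have both ends on this grid. So, with probability at least $1-2/m$, all of them satisfy \eqref{eq:incr} with $\bar F$ in place of $\hat F$. An arbitrary $I$ lies between grid intervals $I^-\subset I\subset I^+$, where $I^-$ may be empty and $I^+\setminus I^-$ consists of at most two cells. Since $\bar F$ and $F$ are non-decreasing,
\[
|\bar F(I)-F(I)|\le\max_\pm|\bar F(I^\pm)-F(I^\pm)|+F(I^+\setminus I^-).
\]
The last term and $|I^+|-|I|$ are $O(1/m)=o(\lambda^2)$. On the same event, \eqref{eq:incr} therefore holds for $\bar F$ and every $I$, and in particular $\bar F(I)\le K(|I|+\lambda)$. By Lemma~\ref{lem:km}, $\|\theta\|\le\lambda$ with probability tending to one, in which case $|\hat F(I)-\bar F(I)|\le\lambda\bar F(I)$. This proves \eqref{eq:incr}.

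\medskip\noindent\textbf{Part 2: a tangent line.}
Let $\beta=\min_{[a,\tau_G]}|f'|>0$. For $s,t\in[a,\tau_G]$, Taylor's formula gives
$F(s)-F(t)\le f(t)(s-t)-\beta(s-t)^2/2$. On the event \eqref{eq:incr}, it follows that
\begin{align*}
\hat F(s)&\le\hat F(t)+f(t)(s-t)+K\lambda^2+K\lambda|s-t|-\frac\beta2(s-t)^2\\
&\le\hat F(t)+f(t)(s-t)+\Big(K+\frac{K^2}{2\beta}\Big)\lambda^2 .
\end{align*}
For fixed $t$, the last expression is an affine function of $s$ that lies above $\hat F$ on $[a,\tau_G]$. It therefore lies above $\hat F^G$. Setting $s=t$ gives
\[
0\le\hat F^G(t)-\hat F(t)\le\Big(K+\frac{K^2}{2\beta}\Big)\lambda^2
\qquad\text{for all }t\in[a,\tau_G].\qedhere
\]
\end{proof}

\end{document}
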